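\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\reals{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\fstar{f^{\star}}
\def\fest{\tilde f}
\def\pen{\mathcal{P}}
\newcommand{\wh}[1]{\widehat{#1}}

\begin{document}
\title{Three-Dimensional Compressed Sensing with Coded Apertures and Keyed Exposures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harmany, Marcia, and Willett asked whether a compressive coded aperture can recover depth, and whether it can be made robust to diffraction. This paper answers both questions in a paraxial model with incoherent, non-occluding sources, a band-limited random mask of order $n$ cells, and point detectors on a regular lattice. Suppose the scene occupies any $s$ of the order $n^{3/2}$ voxels in front of the mask. Then $O(s\log^{16}n)$ detector pixels and one convex program suffice to stably recover its light field over a central window of viewpoints. This locates the visible detail of the scene in depth, to within a logarithmic factor of the limit set by the detector's width. One mask works for all such scenes. Sources may be off the grid and arbitrarily close together, so textured surfaces are included. Any linear camera needs at least $s$ measurements. The guarantee also holds under monochromatic Fresnel diffraction that spreads light as far as the width of that window, using a complex-valued mask and the difference of two complementary exposures. It extends to keyed exposures of dynamic scenes.
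\end{abstract}

\begin{IEEEkeywords}
Compressive sensing, coded apertures, lensless imaging, depth, diffraction, light fields
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} coded aperture turns each distant source into a shifted shadow of a mask. Harmany, Marcia, and Willett \cite{HMW} showed that when the mask is random, a coarse regular array of detectors is enough to recover a sparse scene. By changing the mask during an exposure they obtained the same conclusion for video. They call this Coded Aperture Keyed Exposure (CAKE) sensing. Their analysis treats the camera as a two-dimensional convolution.

Their paper closes with two questions that this model cannot address. The first concerns depth. A nearby source casts a magnified shadow, so the data might determine a three-dimensional scene. The second concerns robustness, in particular to diffraction, since a mask fine enough for high resolution does not cast a sharp shadow.

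Two obstacles stand between the planar theory and these questions. All depths share the same random mask. Also, a smooth patch looks almost the same at neighboring depths, so the sensing matrix for voxel values is not a restricted isometry, even for sparse scenes. We show that nevertheless almost as few pixels suffice as for a flat scene at a known distance.

\subsection{Problem Formulation}
\label{sec:form}

Lateral lengths are measured in mask cells. We write $e(t)=e^{2\pi \mathrm{i}t}$ and $\wh g(\xi)=\int g(p)e(-\xi\cdot p)\,dp$. A function is \emph{localized} if it and each of its derivatives are $O(\exp(-c|p|^{9/10}))$ for some $c>0$.

Let $R\ge2$, $n=R^2$ and $d\ge1$. The detector pixels and the mask cells are
\[
U=d\Z^2\cap[-R,R]^2,\qquad K=\Z^2\cap[-3R,3R]^2,\qquad m=|U|.
\]
This is the pointwise subsampling of \cite{HMW}, by a factor $d$ along each axis. The mask pattern is $H(p)=\sum_{k\in K}h_k\psi(p-k)$. The cell profile $\psi$ is a fixed nonzero, real, even, localized function, with $\wh\psi$ supported in $|\xi|\le1/8$. The real and imaginary parts of the $h_k$ are independent random signs.

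The ray from a detector point $u$ to a source crosses the mask plane at $\alpha u+x$. Here $x$ encodes the lateral position of the source, and $1-\alpha$ is the mask distance divided by the source distance, both measured from the detector. A scene is a finite signed measure $f$ on
\[
\Omega=\{(x,\alpha):x\in[-R,R]^2,\ 1/2\le\alpha\le1\},
\]
with total mass $\|f\|=|f|(\Omega)$. Depths thus range from twice the mask distance to infinity. A \emph{voxel} is a box of size $1\times1\times R^{-1}$, so $\Omega$ holds order $n^{3/2}$ voxels. Let $\sigma_s(f)$ be the infimum of the mass of $|f|$ outside a union of $s$ voxels.

Diffraction is described by $\kappa\ge0$, the wavelength times the mask distance, in units of the cell area. Define $\psi^{t}$ by $\wh{\psi^{t}}(\xi)=\wh\psi(\xi)e(-t|\xi|^2/2)$, and put
\[
L^\kappa_f(u,p)=\int\psi^{\kappa\alpha}(p-\alpha u-x)\,df(x,\alpha),\qquad u,p\in\reals^2.
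\]
We call $L_f=L_f^0$ the \emph{light field} of $f$. The image $L_f(u,\cdot)$ is the view of the scene from $u$. The observations are
\begin{equation}\label{eq:obs}
y=A\fstar+w,\qquad (Af)(u)=\frac1{\sqrt m}\,\mathrm{Re}\sum_{k\in K}h_kL^\kappa_f(u,k),\quad u\in U.
\end{equation}
For $\kappa=0$ only the real parts of the $h_k$ matter, and \eqref{eq:obs} is a sum of shadows of one smoothed binary mask. Section~\ref{sec:hardware} explains how \eqref{eq:obs} is realized optically.

Errors are measured on a central window of viewpoints. Set
\[
\lambda=(\log n)^{5/4},\qquad M=R/\lambda,\qquad \omega(z)=\exp\big(-(1+|z|^2)^{5/12}\big),
\]
and for $r=1,2$ define
\[
\|F\|_{(r)}^r=\frac1{M^2}\iint|\omega(u/M)F(u,p)|^r\,dp\,du.
\]
Up to a constant, $\|F\|_{(2)}^2$ dominates the average of $\|F(u,\cdot)\|_2^2$ over all $|u|\le M$, including viewpoints between the detector pixels. Throughout, $C$ and $c$ denote positive constants that depend only on $\psi$.

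\subsection{Contributions}

In the model \eqref{eq:obs} with $0\le\kappa\le M$, we prove that $m\ge Cs\log^{16}n$ pixels suffice to recover the light field of every $s$-voxel scene in the norm $\|\cdot\|_{(2)}$. Recovery is stable to noise and to departures from sparsity, and the pixel count is optimal up to the logarithmic factor.

The main new ingredient is a convex penalty. It cuts the scene into depth slabs of every dyadic thickness, applies a comb filter to the views of each slab, and sums the $L^1$ norms. The filter removes the frequencies at which neighboring slabs cannot be told apart. Unlike an ordinary high-pass filter, it also keeps sparse images sparse.

\subsection{Organization of the Paper}

Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:snap} gives the reconstruction method, the main theorem and its consequences, and the optical implementation. Section~\ref{sec:cake} treats keyed exposures. Proofs are in the Appendix.

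\section{Background}
\label{sec:back}

\subsection{Depth from Coded Apertures}

Levin et al.\ \cite{Levin} estimated depth with a coded aperture inside a lens. Single-shot lensless three-dimensional imaging was demonstrated by FlatScope \cite{Adams} and DiffuserCam \cite{Antipa}. Algorithms for the magnified-shadow model appear in \cite{Asif,ZhengAsif}, and for several mask patterns in \cite{Zheng}. We know of no earlier uniform recovery guarantee for this model with a nearly linear number of pixels.

The restricted isometry property (RIP) for voxel values cannot provide one. Take $\kappa=0$ and a smooth patch of width $\ell$ and unit $L^2$ norm. Let $v$ be the difference of two copies of it, placed $\Delta$ voxels apart in depth. From any detector pixel the two copies appear displaced by $O(\Delta)$, so $\mathbb{E}\|Av\|_2^2\le C\Delta^2/\ell^2$. Yet $v$ occupies only $O(\ell^2)$ voxels. The attainable depth resolution therefore depends on the scale of the detail, as is familiar from light field sampling \cite{Chai,LevinDurand}. This is why we take the light field as the target. Multiscale sparsity of light fields has been exploited in practice with shearlets \cite{Vag}.

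\subsection{Compressed Sensing}

For planar scenes on a grid, \cite{HMW} proves the RIP when $m\gtr s^2\log n$; see also Romberg \cite{Romberg}. Krahmer, Mendelson, and Rauhut \cite{KMR} reduced this to $m\gtr s\log^2s\log^2n$ for any fixed sampling set. Mendelson, Rauhut, and Ward \cite{MRW} sharpened the recovery bounds for random sampling sets. All of these results concern convolutions, and so a single depth. Off-grid guarantees such as \cite{Tang,Poon} require separated sources, which excludes surfaces.

Our program is of $\ell_1$-analysis type. The idea of recovering a signal when its coefficients in a coherent dictionary cannot be identified is due to Cand\`es, Eldar, Needell, and Randall \cite{CENR}. Our probabilistic tool is the following, where $\gamma_2$ is Talagrand's functional.

\begin{theorem}[Suprema of Chaos Processes {\cite[Thm.~3.1]{KMR}}]\label{thm:kmr}
Let $\mathcal{A}$ be a set of matrices with radius $r_F$ in Frobenius norm and radius $r_o$ in operator norm, and let $\gamma=\gamma_2(\mathcal{A},\|\cdot\|_{\rm op})$. If $h$ has independent random signs as entries, then for $t>0$,
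\[
\sup_{V\in\mathcal{A}}\big|\|Vh\|_2^2-\|V\|_F^2\big|\le C\big(\gamma^2+\gamma r_F+r_Fr_o\big)+t
\]
except with probability $2\exp\big(-c\min\{t^2/(r_o^2(\gamma+r_F)^2),\,t/r_o^2\}\big)$.
\end{theorem}

\section{Compressive Coded Apertures for Three-Dimensional Snapshot Imaging}
\label{sec:snap}

\subsection{Reconstruction}

Fix a real, even, localized $\varphi$ on $\reals^2$ such that $0\le\wh\varphi\le1$, $\wh\varphi=1$ on $|\xi|\le1$, and $\wh\varphi=0$ on $|\xi|\ge2$. Fix also $\eta\ge0$, supported in $[-1,1]$, such that $\sum_{i\in\Z}\eta(t-i)=1$ and $\wh\eta$ is localized. These functions, and $\psi$, can be built from compactly supported bumps of Gevrey order $10/9$. Write $\varphi_\rho(p)=\rho^{-2}\varphi(p/\rho)$.

The \emph{scales} $\rho$ are the powers of two in $[4,M/4]$. At scale $\rho$, the \emph{slabs} of a scene $f$ are the measures
\[
f_{\rho,i}=\eta(M\alpha/\rho-i)\,f,
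\]
where $i$ runs over the integers for which the cutoff is not identically zero on $[1/2,1]$. They sum to $f$. The \emph{comb filter} at scale $\rho$ is
\[
(D_\rho F)(u,p)=F(u,p)-2^{-8}\sum_{l\in\Z^2}\varphi(l/16)\,F(u,p-\rho l/2).
\]
Its taps move apart as $\rho$ grows, as in the \emph{\`a trous} wavelet algorithm \cite{atrous}. Poisson summation shows that its transfer function is $\chi_\rho(\xi)=1-\sum_{l\in\Z^2}\wh\varphi(8\rho\xi-16l)$. Hence $0\le\chi_\rho\le1$, and
\begin{equation}\label{eq:chi}
\chi_\rho=0\ \text{ on }\ |\xi|\le\frac1{8\rho},\qquad \chi_\rho=1\ \text{ on }\ \frac1{4\rho}\le|\xi|\le\frac1\rho .
\end{equation}
The penalty is the seminorm
\begin{equation}\label{eq:pen}
\pen(f)=\|L_f\|_{(1)}+\sum_{\rho}\sum_i\|D_\rho L_{f_{\rho,i}}\|_{(1)} .
\end{equation}
It depends on neither the mask nor $\kappa$.

We normalize intensities so that $\|\fstar\|\le1$, and suppose $\|w\|_2\le\epsilon$. The scene is estimated by minimizing $\pen(f)$ subject to $\|f\|\le1$ and $\|y-Af\|_2\le\epsilon$. To allow for numerical error, put $\tau=n^{-11}$ and accept any $\fest$ with
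\begin{equation}\label{eq:prog}
\|\fest\|\le1,\qquad \|y-A\fest\|_2\le\epsilon+\tau,\qquad \pen(\fest)\le\pen(\fstar)+\tau .
\end{equation}

Such an estimate is produced by a second-order cone program of size polynomial in $n$. Indeed, the integrands in \eqref{eq:pen} are uniformly Lipschitz and rapidly decaying. Truncation and Riemann sums therefore approximate $\pen$ on $\{\|f\|\le1\}$, to within $\tau/4$, by an $\ell_1$ norm of polynomially many linear functionals. Next, restrict $f$ to a grid of mesh $n^{-C}$. Rounding $\fstar$ to this grid changes $\pen(\fstar)$ and $A\fstar$ by at most $\tau/4$. So any $\tau/4$-approximate minimizer of the discretized problem, with data tolerance $\epsilon+\tau$, satisfies \eqref{eq:prog}.

\subsection{Recovery Guarantees}

\begin{theorem}[Three-Dimensional Coded Aperture Sensing]\label{thm:main}
In the model of Section~\ref{sec:form}, let $0\le\kappa\le M$, $s\ge1$, and
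\[
m\ge Cs\log^{16}n .
\]
With probability at least $1-2\exp(-\log^4n)$ over the mask, the following holds. For all scenes with $\|\fstar\|\le1$ and all noise vectors with $\|w\|_2\le\epsilon$, every $\fest$ satisfying \eqref{eq:prog} obeys
\begin{equation}\label{eq:main}
\|L_{\fest}-L_{\fstar}\|_{(2)}\le E:=C\Big(\lambda\epsilon+\frac{\sigma_s(\fstar)}{\sqrt s}+n^{-10}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Nothing is assumed about the scene inside its $s$ voxels. It may consist of $s$ unresolved points, or of surfaces of unknown shape that carry arbitrary textures.
\end{remark}

\begin{remark}
An unknown lateral displacement of the mask, even by a fraction of a cell, is the same as a translation in $x$. Since no grid is assumed, the theorem applies to the translated scene whenever that scene lies in $\Omega$.
\end{remark}

The proof is in Appendix~A. The next result states what \eqref{eq:main} means for depth. Write $\wh f(\xi,\zeta)=\int e(-\xi\cdot x-\zeta\alpha)\,df$.

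\begin{corollary}[Depth Sectioning]\label{cor:depth}
Suppose \eqref{eq:main} holds, and let $v=\fest-\fstar$. Then at every scale $\rho$,
\[
\sum_i\|D_\rho L_{v_{\rho,i}}\|_{(2)}^2\le CE^2 .
\]
Moreover,
\[
\iint_{|\zeta|\le M|\xi|}|\wh\psi(\xi)|^2\,|\wh v(\xi,\zeta)|^2\,\frac{d\zeta\,d\xi}{M|\xi|}\le CE^2 .
\]
\end{corollary}

By \eqref{eq:chi}, the first bound assigns detail of lateral size $\rho$ to the correct slab, whose thickness is $O(\lambda\rho)$ voxels. The second bound recovers the three-dimensional Fourier transform of the scene on a cone, within the passband of the mask. For any mask $h$, the data \eqref{eq:obs} involve $\wh f$ only on the cone $|\zeta|\le2R|\xi|$. The recovered cone is narrower than this by only the factor $2\lambda$.

The pixel count cannot be improved beyond logarithms.

\begin{proposition}\label{prop:lower}
Let $s\le cn$, and let $\Phi$ be any linear map from scenes to $\reals^m$ with $m<s$. There are two nonnegative $s$-voxel scenes $f,f'$ of mass at most one with $\Phi f=\Phi f'$ and $\|L_f-L_{f'}\|_{(2)}\ge c/\sqrt s$.
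\end{proposition}

\subsection{Hardware Considerations}
\label{sec:hardware}

Choose $c_0>0$, depending only on $\psi$, so that $c_0|H|\le1$. When diffraction is negligible, use an absorbing mask with intensity transmittance $(1+c_0\mathrm{Re}\,H)/2$. Subtracting half of the total flux, which is one additional reading, gives \eqref{eq:obs} with $\kappa=0$ up to scale. A single exposure is enough.

For $\kappa>0$, use the two field transmittances $T_\pm=(1\pm c_0H)/2$. By the Fresnel scaling theorem \cite{Paganin}, a monochromatic source at $(x,\alpha)$ produces the intensity $|(\mathcal{F}_{\kappa\alpha}T_\pm)(\alpha u+x)|^2$. Here $\mathcal{F}_t$ is the Fourier multiplier $e(-t|\xi|^2/2)$. Since $\mathcal{F}_t1=1$,
\[
|\mathcal{F}_tT_+|^2-|\mathcal{F}_tT_-|^2=c_0\,\mathrm{Re}\,\mathcal{F}_tH .
\]
Intensities from incoherent sources add, so the difference of the two exposures is \eqref{eq:obs} up to scale. The quadratic interference terms cancel exactly.

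\section{Coded Aperture Keyed Exposure Sensing for Dynamic Scenes}
\label{sec:cake}

Now let $\fstar=(\fstar_1,\dots,\fstar_B)$ be a sequence of three-dimensional scenes. As in \cite{HMW}, each frame has an independent mask and the detector accumulates
\[
y=\sum_{t=1}^BA_t\fstar_t+w .
\]
If $\kappa>0$, the complementary pair is applied within each frame. Define the mass, the penalty $\pen$, and the squared norm $\|\cdot\|_{(2)}^2$ of a sequence by summing over frames. In $\sigma_s$, the $s$ voxels may be divided among the frames in any way.

\begin{theorem}[Three-Dimensional CAKE Sensing]\label{thm:cake}
For $B\le n$, Theorem~\ref{thm:main} holds with these conventions and with $A=[A_1\cdots A_B]$.
\end{theorem}

The proof is in Appendix~C.

\section{Conclusions}

In the model studied here, unknown depth costs only a polylogarithmic factor in the number of pixels. This remains true under Fresnel diffraction with $\kappa\le M$ and under keyed exposures.

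The results are asymptotic. We have not optimized the power of the logarithm, and the convex program is too large to be practical as stated. Occlusion, detector pixels that integrate over the lattice spacing, broadband diffraction, and photon statistics lie outside the model and remain to be treated.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\delta=d/M$. The hypothesis on $m$ forces $d\le R$, and hence $(R/d)^2\le m\le9(R/d)^2\le9n$. By enlarging $C$ we may therefore assume that $n$ is large and that
\begin{equation}\label{eq:delta}
n^{-1/2}\le\delta\le3\lambda/\sqrt m\le1 .
\end{equation}
Every derivative of $\omega$ is bounded by a multiple of $\omega$. By subadditivity of $t^{5/6}$,
\begin{equation}\label{eq:temp}
\omega(z)\le\exp(|z-z'|^{5/6})\,\omega(z').
\end{equation}
Since $\lambda^{5/6}=(\log n)^{25/24}$, the quantity $\exp(-c\lambda^{5/6})$ decays faster than every power of $n$. For a function of $(u,p)$, Fourier transforms and convolutions are taken in $p$ unless stated otherwise. In particular,
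\begin{equation}\label{eq:slice}
\wh{L_f}(u,\xi)=\wh\psi(\xi)\,\wh f(\xi,\xi\cdot u),\qquad \wh{L^\kappa_f}(u,\xi)=\wh{L_f}(u+\kappa\xi/2,\xi).
\end{equation}

Lemmas~\ref{lem:bessel} and~\ref{lem:cone} show that the penalty of the error is at most about $\sqrt s$ times the norm of its light field. Lemmas~\ref{lem:atoms}--\ref{lem:chaos} show that the mask detects every such error.

\begin{lemma}[Filtered slabs]\label{lem:bessel}
For every scene $v$ and scale $\rho$, $\ \sum_i\|D_\rho L_{v_{\rho,i}}\|_{(2)}^2\le C\|L_v\|_{(2)}^2$.
\end{lemma}

\begin{IEEEproof}
We use the classical square function estimate for intervals of equal length (see \cite{Rubio}). Fix $\xi$ with $|\xi|\ge1/(8\rho)$. Write $g(\zeta)=\wh v(\xi,\zeta)$ and $g_i(\zeta)=\wh{v_{\rho,i}}(\xi,\zeta)$. Fourier inversion of $\eta$ gives
\[
g_i(\zeta)=\int\wh\eta(t)\,g(\zeta-Mt/\rho)\,e(-it)\,dt .
\]
So the numbers $g_i(\zeta)$ are Fourier coefficients of the $1$-periodization of $t\mapsto\wh\eta(t)g(\zeta-Mt/\rho)$. Parseval's identity, Cauchy--Schwarz, and the bound $\sum_{j\in\Z}|\wh\eta(t+j)|\le C$ yield
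\[
\sum_i|g_i(\zeta)|^2\le C\int|\wh\eta(t)|\,|g(\zeta-Mt/\rho)|^2\,dt .
\]
Take $\zeta=\xi\cdot u$. Then $\zeta-Mt/\rho=\xi\cdot(u-u_t)$, where $u_t=Mt\xi/(\rho|\xi|^2)$ satisfies $|u_t|\le8M|t|$. By \eqref{eq:temp},
\[
\sum_i\int\omega(u/M)^2|g_i(\xi\cdot u)|^2du\le C\int|\wh\eta(t)|e^{2|8t|^{5/6}}dt\int\omega(u/M)^2|g(\xi\cdot u)|^2du .
\]
The integral in $t$ is finite because $\wh\eta$ is localized. Multiply by $\chi_\rho(\xi)^2|\wh\psi(\xi)|^2$, which vanishes at the excluded $\xi$ by \eqref{eq:chi}. Integrating in $\xi$ and using \eqref{eq:slice} completes the proof.
\end{IEEEproof}

\begin{lemma}[Penalty of the error]\label{lem:cone}
If $\|\fstar\|\le1$ and $\pen(\fstar+v)\le\pen(\fstar)+\tau$, then
\[
\pen(v)\le C\sqrt s\,\lambda^3\log n\,\|L_v\|_{(2)}+C\log n\;\sigma_s(\fstar)+C\tau .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Psi f$ be the family of all functions appearing in \eqref{eq:pen}, each multiplied by $\omega(u/M)$. View it as one function on a disjoint union of copies of $\reals^4$, each with the measure $M^{-2}du\,dp$. Then $\pen(f)=\|\Psi f\|_1$. There are $O(\log n)$ scales and the comb coefficients are summable, so $\pen(f)\le C\log n\,\|f\|$. By Lemma~\ref{lem:bessel}, $\|\Psi v\|_2^2\le C\log n\,\|L_v\|_{(2)}^2$.

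Choose $s$ voxels outside which $\fstar$ has mass at most $\sigma_s(\fstar)+n^{-12}$. Define a set $S$ as follows. In the copy indexed by $(\rho,i)$, include $(u,p)$ if $|u|_\infty\le R$ and
\[
|p-\rho l/2-\alpha u-x|\le\lambda
\]
for some $l\in\Z^2$ with $|l|\le\lambda$ and some $(x,\alpha)$ in a chosen voxel that meets the support of this slab's cutoff. In the copy belonging to $L_f$, do the same with $l=0$ and all chosen voxels.

For $|u|_\infty\le R$, the map $(x,\alpha)\mapsto\alpha u+x$ sends a voxel into a square of side $2$. A voxel meets at most four slabs at each scale. The variables $u$, $l$ and $p$ each contribute a factor $O(\lambda^2)$, whatever the value of $\rho$. Hence $S$ has measure at most $Cs\lambda^6\log n$.

Consider a unit point mass in a chosen voxel. Outside $S$, its image under $\Psi$ involves only the tails, beyond distance $\lambda$, of $\omega$, of the comb coefficients, or of $\psi$. Its $L^1$ norm there is at most $C\log n\exp(-c\lambda^{5/6})$. Therefore
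\[
T:=\|\Psi\fstar\|_{L^1(S^c)}\le C\log n\;\sigma_s(\fstar)+C\tau .
\]
The hypothesis and the triangle inequality give $\|\Psi v\|_{L^1(S^c)}\le\|\Psi v\|_{L^1(S)}+2T+\tau$. Thus $\pen(v)\le2|S|^{1/2}\|\Psi v\|_2+2T+\tau$, which is the claim.
\end{IEEEproof}

Let $\rho_*\in(M/4,M/2]$ be twice the largest scale. Call $(\rho,\alpha_0)$ \emph{admissible} if it equals $(\rho,i\rho/M)$ for some slab, or equals $(\rho_*,3/4)$. In either case $\rho\ge4$ and $1/4\le\alpha_0\le5/4$. An \emph{atom} is a function $a(u,p)$ of the form
\begin{equation}\label{eq:atom}
\wh a(u,\xi)=b(u/M,\xi)\,\theta(\xi)\,e(-\alpha_0\xi\cdot u),
\end{equation}
where $(\rho,\alpha_0)$ is admissible, $q,z_0\in\reals^2$, and
\[
b(z,\xi)=\frac{\omega(z)}{\omega(z_0)}\,\varphi\Big(z-z_0+\frac{\kappa\xi}{2M}\Big),\qquad
\theta(\xi)=\wh\varphi(\rho\xi)\,e\big(-\xi\cdot q-\alpha_0\kappa|\xi|^2/2\big).
\]
Note that $|\theta|\le1$ and that $\theta$ is supported in $|\xi|\le1/2$. Since $\kappa\le M$ and $\varphi$ is localized, \eqref{eq:temp} implies that for each multi-index $\nu$,
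\begin{equation}\label{eq:b}
|\partial^\nu_{z,\xi}\,b(z,\xi)|\le C_\nu(1+|z-z_0|)^{-3}\qquad(|\xi|_\infty\le1).
\end{equation}

\begin{lemma}[Atomic decomposition]\label{lem:atoms}
For every scene $v$ there is a real signed measure $\pi$ on atoms, of total mass at most $C\pen(v)$, such that $\omega(u/M)L_v^\kappa(u,p)=\int a(u,p)\,d\pi(a)$.
\end{lemma}

\begin{IEEEproof}
Let $\beta_\rho=\varphi_{2\rho}-\varphi_{4\rho}$, whose spectrum lies in $1/(4\rho)\le|\xi|\le1/\rho$. Since $L_v=\varphi_8*L_v$, telescoping and \eqref{eq:chi} give
\[
L_v=\varphi_{2\rho_*}*L_v+\sum_{\rho,i}\beta_\rho*D_\rho L_{v_{\rho,i}} .
\]
By Young's inequality, the norms $\|\cdot\|_{(1)}$ of these terms sum to at most $C\pen(v)$.

Let $F$ be one of the terms, let $(\rho,\alpha_0)$ be its admissible pair, and put $G(u,q)=F(u,q+\alpha_0u)$. Then $G$ is a superposition of exponentials $e(\xi\cdot q-(\alpha-\alpha_0)\xi\cdot u)$ with $|\xi|\le1/\rho$ and $|\alpha-\alpha_0|\le\rho/M$. Its frequencies in $u$ have length at most $1/M$. So $G$ is unchanged by convolution with $\varphi_M$ in $u$ and with $\varphi_\rho$ in $q$. That is,
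\[
F(u,p)=\iint G(Mz_0,q)\,\varphi(u/M-z_0)\,\varphi_\rho(p-\alpha_0u-q)\,dq\,dz_0 .
\]
Take the Fourier transform in $p$, replace $u$ by $u+\kappa\xi/2$ as in \eqref{eq:slice}, and multiply by $\omega(u/M)$. The result is the integral of \eqref{eq:atom} against $\omega(z_0)G(Mz_0,q)\,dq\,dz_0$. This measure has total mass $\|F\|_{(1)}$. Summing over the terms proves the lemma.
\end{IEEEproof}

We next compare the continuum of viewpoints with the detector lattice. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(M^{-2}du\,dp)$, and put
\[
\langle a,a'\rangle_{\rm lat}=\delta^2\sum_{u\in d\Z^2}\sum_{k\in\Z^2}a(u,k)\overline{a'(u,k)} .
\]

\begin{lemma}[Atoms on the lattice]\label{lem:lattice}
For all atoms $a$ and $a'$,
\begin{enumerate}
\item[(i)] the matrix $(a(u,k))_{u\in d\Z^2,\,k\in\Z^2}$ has operator norm at most $C$;
\item[(ii)] $|\langle a,a'\rangle_{\rm lat}-\langle a,a'\rangle|\le C\delta^2$.
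\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Multiply $b$ by a smooth cutoff in $\xi$ that equals one on $|\xi|\le1/2$ and is supported in $(-1,1)^2$. Expand the product in a Fourier series. By \eqref{eq:b}, on the support of $\theta$,
\[
b(z,\xi)=\sum_{j\in\Z^2}b_j(z)e(j\cdot\xi/2),\qquad\sum_j\sup_z|b_j(z)|\le C .
\]
For a finitely supported sequence $(g_k)$ it follows that $\sum_ka(u,k)g_k=\sum_jb_j(u/M)J(\alpha_0u-j/2)$, where
\[
J(p)=\int\theta(\xi)\sum_kg_ke(k\cdot\xi)\,e(-\xi\cdot p)\,d\xi .
\]
By Plancherel's theorem, $\|J\|_2\le\|g\|_2$. Also $J=\varphi*J$, so $|J|^2\le C|\varphi|*|J|^2$. The points $\alpha_0u-j/2$, $u\in d\Z^2$, are $1/4$-separated. Hence $\sum_u|J(\alpha_0u-j/2)|^2\le C\|g\|_2^2$ for each $j$, and (i) follows.

(ii) Both atoms have spectrum in $|\xi|\le1/2$. So the sum over $k$ equals the integral over $p$, and both equal $\int\wh a\,\overline{\wh{a'}}\,d\xi$. Fix $\xi$ and apply Poisson summation in $z=u/M\in\delta\Z^2$. The zero frequency contributes $\langle a,a'\rangle$. By \eqref{eq:b}, the Fourier transform of $bb'$ in $z$ is at most $C(1+|\cdot|)^{-3}$. With $\Gamma=(\alpha_0-\alpha_0')d$, the difference in (ii) is therefore at most
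\[
C\int_{|\xi|\le1/2}\ \sum_{j\in\Z^2\setminus\{0\}}\big(1+|j+\Gamma\xi|/\delta\big)^{-3}d\xi .
\]
If $|\Gamma|\le1$, then $|j+\Gamma\xi|\ge|j|/2$, and this is $O(\delta^3)$. If $|\Gamma|>1$, add the term $j=0$. The integral becomes a constant times the average of a nonnegative $\Z^2$-periodic function over a disc of radius $|\Gamma|/2>1/2$. This is at most $C$ times the integral over one period, which equals $\int_{\reals^2}(1+|z|/\delta)^{-3}dz=O(\delta^2)$.
\end{IEEEproof}

From now on, regard $h$ as the vector of its $2|K|$ real and imaginary parts. For a function $F(u,p)$, let $V_F$ be the real $m\times2|K|$ matrix defined by
\[
(V_Fh)(u)=\delta\,\mathrm{Re}\sum_{k\in K}h_kF(u,k),\qquad u\in U .
\]
Its squared Frobenius norm is $\delta^2\sum_{U\times K}|F(u,k)|^2$. Let $\mathcal{V}$ be the closed convex hull of the matrices $\pm V_a$, as $a$ ranges over all atoms. By Lemma~\ref{lem:lattice}(i), every $V\in\mathcal{V}$ has $\|V\|_{\rm op}\le C\delta$.

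\begin{lemma}[The random mask]\label{lem:chaos}
With probability at least $1-2\exp(-\log^4n)$, every $V\in\mathcal{V}$ satisfies
\[
\|V\|_F\le\sqrt2\,\|Vh\|_2+C\delta\log^2n .
\]
\end{lemma}

\begin{IEEEproof}
We bound the covering numbers $\mathcal{N}(t)$ of $\mathcal{V}$ in operator norm by Maurey's empirical method, as in \cite{RV,KMR}.

There are at most $n$ admissible pairs. Each entry of $V_a$ is $C$-Lipschitz in $(q,z_0)$. It is at most $C\lambda/|z_0|$ by \eqref{eq:b}, and at most $CR/|q|$ by one integration by parts in $\xi$. So the matrices $\pm V_a$ have a $\delta n^{-3}$-net of size at most $n^C$, chosen from among themselves. Every $V\in\mathcal{V}$ is within $\delta n^{-3}$ of a convex combination $V'$ of net points.

Draw $N$ independent net points with mean $V'$. By symmetrization and the matrix Khintchine inequality \cite[Thm.~4.1.1]{Tropp}, their average is at expected distance at most $C\delta\sqrt{\log n/N}$ from $V'$. There are at most $n^{CN}$ such averages. Hence
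\[
\log\mathcal{N}(t)\le C\delta^2t^{-2}\log^2n\qquad(2\delta n^{-3}\le t\le C\delta).
\]
The matrices lie in a space of dimension $O(n^3)$. For smaller $t$, a volume comparison therefore gives $\log\mathcal{N}(t)\le Cn^3\log(C\delta/t)$. Dudley's entropy integral now shows that every subset of $\mathcal{V}$ has $\gamma_2\le C\delta\log^2n$.

Let $r=C_1\delta\log^2n$ with $C_1$ large. Apply Theorem~\ref{thm:kmr} to $\{V\in\mathcal{V}:\|V\|_F\le r\}$ with $t=r^2/4$. With the stated probability, $\|Vh\|_2^2\ge r^2/2$ for all $V\in\mathcal{V}$ with $\|V\|_F=r$. Since $\mathcal{V}$ is convex and contains $0$, rescaling gives $\|Vh\|_2^2\ge\|V\|_F^2/2$ whenever $\|V\|_F\ge r$. The lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Lemma~\ref{lem:chaos}, which depends only on the mask. Let $v=\fest-\fstar$, so that $\|v\|\le2$ and $\|Av\|_2\le2\epsilon+\tau$. Put $Q(u,p)=\omega(u/M)L_v^\kappa(u,p)$.

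By \eqref{eq:slice}, diffraction shifts $u$ by at most $M/16$ at each frequency. So \eqref{eq:temp} gives $\|L_v\|_{(2)}^2\le C\langle Q,Q\rangle$. Expanding $Q$ by Lemma~\ref{lem:atoms} and applying Lemma~\ref{lem:lattice}(ii) to each pair of atoms, we obtain
\begin{equation}\label{eq:s1}
\|L_v\|_{(2)}^2\le C\langle Q,Q\rangle_{\rm lat}+C\delta^2\pen(v)^2 .
\end{equation}

We now discard the lattice terms outside $U\times K$. For every $u$,
\[
\sum_k|L^\kappa_v(u,k)|^2=\|L_v^\kappa(u,\cdot)\|_2^2\le4\|\psi\|_2^2 .
\]
So the terms with $u\notin U$ contribute at most $C\exp(-c\lambda^{5/6})$. If $u\in U$ and $k\notin K$, then $|k-\alpha u-x|\ge|k|_\infty/3\ge R\ge\kappa$ on $\Omega$. For $|p|\ge\max(t,1)$, the phase $p\cdot\xi-t|\xi|^2/2$ has gradient of length at least $7|p|/8$ on the support of $\wh\psi$, and its second derivatives are at most $|p|$. Repeated integration by parts gives $|\psi^t(p)|\le C_N|p|^{-N}$ for every $N$. Consequently
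\begin{equation}\label{eq:s2}
\langle Q,Q\rangle_{\rm lat}\le\|V_Q\|_F^2+C\tau^2 .
\end{equation}

By Lemma~\ref{lem:atoms}, $V_Q\in C\pen(v)\,\mathcal{V}$. Also $(V_Qh)(u)=\delta\sqrt m\,\omega(u/M)(Av)(u)$, so \eqref{eq:delta} gives $\|V_Qh\|_2\le3\lambda(2\epsilon+\tau)$. Combining Lemma~\ref{lem:chaos} with \eqref{eq:s1} and \eqref{eq:s2} yields
\[
\|L_v\|_{(2)}\le C\lambda(\epsilon+\tau)+C\,\frac{\lambda\log^2n}{\sqrt m}\,\pen(v).
\]
Insert Lemma~\ref{lem:cone}. The coefficient of $\|L_v\|_{(2)}$ on the right is then
\[
C\lambda^4\log^3n\,\sqrt{s/m}=C\log^8n\,\sqrt{s/m},
\]
which is at most $1/2$ by the hypothesis on $m$. The coefficient of $\sigma_s(\fstar)$ is $C\lambda\log^3n/\sqrt m\le1/\sqrt s$. Finally $\lambda\tau\le n^{-10}$. Rearranging gives \eqref{eq:main}.
\end{IEEEproof}

\subsection{Proofs of Corollary~\ref{cor:depth} and Proposition~\ref{prop:lower}}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:depth}]
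The first bound is Lemma~\ref{lem:bessel}. For the second, use \eqref{eq:slice} and Plancherel's theorem. For each $\xi\neq0$, keep only those $u$ whose components along and across $\xi$ are both at most $M$ in absolute value. There $\omega(u/M)\ge c$. The substitution $\zeta=\xi\cdot u$ gives the result.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:lower}]
The autocorrelation of $\psi$ decays rapidly. So on a square grid of large constant spacing, the Gram matrix of the translates of $\psi$ is diagonally dominant, with least eigenvalue at least $\|\psi\|_2^2/2$. Since $s\le cn$, we can choose $s$ grid points in $[-R,R]^2$ and place them at $\alpha=1$.

As $m<s$, some signed measure $v$ on these points has $\|v\|=1$ and $\Phi v=0$. Its weights have Euclidean norm at least $s^{-1/2}$. Hence $\|L_v(u,\cdot)\|_2\ge c/\sqrt s$ for every $u$. Take $f$ and $f'$ to be the positive and negative parts of $v$.
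\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:cake}}

\begin{IEEEproof}
Give every function in Appendix~A a frame index. Lemmas~\ref{lem:bessel} and~\ref{lem:atoms} apply to each frame, and their conclusions add. The proof of Lemma~\ref{lem:cone} is unchanged, because the bound on the measure of $S$ depends only on the total number of voxels.

Each atom now lives in one frame. Atoms in different frames are orthogonal in both inner products, so Lemma~\ref{lem:lattice} still holds. In Lemma~\ref{lem:chaos}, the vector $h$ lists the signs of all $B$ masks, and $V_a$ is zero outside the columns of its frame. The size of the net and the number of columns are multiplied by $B\le n$. The net therefore still has size at most $n^C$, and the matrix space has dimension $2m|K|B=O(n^3)$, as that proof requires.

The truncation error in \eqref{eq:s2} is proportional to $\sum_t\|v_t\|^2\le4$. The final argument of Appendix~A now applies without change.
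\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{HMW} Z. T. Harmany, R. F. Marcia, and R. M. Willett, ``Spatio-temporal compressed sensing with coded apertures and keyed exposures,'' arXiv:1111.7247, 2011.
\bibitem{Levin} A. Levin, R. Fergus, F. Durand, and W. T. Freeman, ``Image and depth from a conventional camera with a coded aperture,'' \emph{ACM Trans. Graph.}, vol.~26, 2007.
\bibitem{Adams} J. K. Adams et al., ``Single-frame 3D fluorescence microscopy with ultraminiature lensless FlatScope,'' \emph{Science Advances}, vol.~3, 2017.
\bibitem{Antipa} N. Antipa et al., ``DiffuserCam: Lensless single-exposure 3D imaging,'' \emph{Optica}, vol.~5, 2018.
\bibitem{Asif} M. S. Asif, ``Toward depth estimation using mask-based lensless cameras,'' arXiv:1711.03527, 2017.
\bibitem{ZhengAsif} Y. Zheng and M. S. Asif, ``Joint image and depth estimation with mask-based lensless cameras,'' arXiv:1910.02526, 2019.
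\bibitem{Zheng} Y. Zheng, Y. Hua, A. C. Sankaranarayanan, and M. S. Asif, ``A simple framework for 3D lensless imaging with programmable masks,'' arXiv:2108.07966, 2021.
\bibitem{Chai} J.-X. Chai, X. Tong, S.-C. Chan, and H.-Y. Shum, ``Plenoptic sampling,'' in \emph{Proc. SIGGRAPH}, 2000.
\bibitem{LevinDurand} A. Levin and F. Durand, ``Linear view synthesis using a dimensionality gap light field prior,'' in \emph{Proc. CVPR}, 2010.
\bibitem{Vag} S. Vagharshakyan, R. Bregovic, and A. Gotchev, ``Light field reconstruction using shearlet transform,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~40, 2018.
\bibitem{Romberg} J. Romberg, ``Compressive sensing by random convolution,'' \emph{SIAM J. Imaging Sci.}, vol.~2, 2009.
\bibitem{KMR} F. Krahmer, S. Mendelson, and H. Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol.~67, 2014.
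\bibitem{MRW} S. Mendelson, H. Rauhut, and R. Ward, ``Improved bounds for sparse recovery from subsampled random convolutions,'' \emph{Ann. Appl. Probab.}, vol.~28, 2018.
\bibitem{Tang} G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{Poon} C. Poon, N. Keriven, and G. Peyr\'e, ``The geometry of off-the-grid compressed sensing,'' \emph{Found. Comput. Math.}, vol.~23, 2023.
\bibitem{CENR} E. J. Cand\`es, Y. C. Eldar, D. Needell, and P. Randall, ``Compressed sensing with coherent and redundant dictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~31, 2011.
\bibitem{atrous} M. Holschneider, R. Kronland-Martinet, J. Morlet, and P. Tchamitchian, ``A real-time algorithm for signal analysis with the help of the wavelet transform,'' in \emph{Wavelets: Time-Frequency Methods and Phase Space}. Springer, 1989.
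\bibitem{Paganin} D. M. Paganin, \emph{Coherent X-Ray Optics}. Oxford University Press, 2006.
\bibitem{Rubio} J. L. Rubio de Francia, ``A Littlewood--Paley inequality for arbitrary intervals,'' \emph{Rev. Mat. Iberoam.}, vol.~1, 1985.
\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.
\bibitem{Tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.
\end{thebibliography}

\end{document}
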